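# Generic Alignment Kernels Have Finite-State Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Watkins showed that a symmetric pair hidden Markov model with independent insertions and suitable emissions defines a kernel, and asked when a pair HMM score is a dot-product in general. His features are products of weights along the paths of a finite graph. Cortes, Haffner and Mohri later conjectured that every positive semidefinite transducer score has a finite-state factorisation.

This paper proves a converse to Watkins's theorem, with signed weights allowed. Fix the emissions of a model, subject to an algebraic regularity condition, and let the transition weights vary. Outside a closed set of measure zero, a model is a kernel if and only if it is exactly equivalent to a finite model with independent insertions. Every symmetric transducer score belongs to such a family.

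The factorisation conjecture therefore holds almost everywhere in each of these families. Outside the same exceptional set, an algorithm decides whether a model is a kernel and, if it is, constructs the features.

## 1 Introduction: Alignment Scores as Dot-Products

Let $\Sigma$ be a finite alphabet, $\Sigma^*$ the set of words, and $\emptyset$ the empty word. A *series* is a real function of one word, and a *score* is a real function of two words. They are multiplied by summing over the ways of cutting their arguments:

$$(fg)(x)=\sum_{x=x_1x_2}f(x_1)g(x_2),\qquad (ZZ')(x,y)=\sum_{x=x_1x_2}\sum_{y=y_1y_2}Z(x_1,y_1)Z'(x_2,y_2).$$

A word is identified with its indicator series, and $1$ denotes the unit of either product. Write $(f\otimes g)(x,y)=f(x)g(y)$. The *sections* of $Z$ are the series $Z(\cdot,y)$, and $Z$ has *finite rank* if they span a finite-dimensional space. A product of symmetric scores is symmetric.

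The constant term $Z(\emptyset,\emptyset)$ is written $Z_\emptyset$. If $Z_\emptyset<1$, put $Z^*=(1-Z)^{-1}$ and $Z^+=Z^*-1$. When $|Z_\emptyset|<1$, the sum $\sum_jZ^j$ converges to $Z^*$ at each pair of words, at a geometric rate.

A series is *rational* if it equals $\lambda(I-N)^{-1}\mu$, where $N=\sum_{a\in\Sigma}N_a\,a$ for real matrices $N_a$, and $\lambda,\mu$ are real vectors. Such a series is the output of an HMM with arbitrary real weights. The *quotients* $x\mapsto f(yxz)$ of a rational series span a finite-dimensional space. If the representation is minimal, this space contains the entries of $(I-N)^{-1}$ [BR11].

A score is *rational* if it equals $\lambda(I-N\otimes1-1\otimes N')^{-1}\mu$ for two such matrices $N,N'$. These are the scores of weighted transducers. They include the joint distributions of all pair HMMs (PHMMs).

**Definition 1** *A score $K$ is a* kernel *if $K(x,y)=\phi(x)\cdot\phi(y)$ for some mapping $\phi$ into a real Hilbert space. We write $Z\le Z'$ if $Z'-Z$ is a kernel.*

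Watkins [Wat99] asked which PHMMs are kernels. Under his sufficient conditions, the two sequences are independent given a hidden path, and each path supplies a feature. Definition 1, however, permits any feature mapping, and gives no reason to expect a finite description of one. We show that a description of Watkins's kind almost always exists. The precise statement is Proposition 3.

## 2 Certifying that a Score is a Kernel

Three lines of earlier work bear on the question.

### 2.1 Sufficient Conditions

The constructions of [Wat99] and [Hau99] build kernels from simpler ones by sums, products and geometric series. The local alignment kernel of [SVUA04] is an example. Cortes, Haffner and Mohri [CHM03, CHM04] showed that

$$(\tau\circ\tau^{-1})(x,y)=\sum_c\tau(x,c)\,\tau(y,c)$$

is a kernel for any real weighted transducer $\tau$ for which the sum converges.

### 2.2 Converses and Obstructions

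The same authors conjectured that all rational kernels have this form, and proved it for acyclic transducers. That is the closest earlier converse. An acyclic transducer scores only finitely many pairs of words, so it does not cover alignment models.

A gap-free version of the problem arises for matrix product operators in physics. There positivity at all lengths is undecidable [KGE14, DCC+16], and a positive translation-invariant family need not have a translation-invariant factorisation [DCC+16]. One should therefore expect a general converse to have exceptions.

### 2.3 Strict Positivity

Strict positivity often yields a finite certificate. A non-negative rational sequence with a strictly dominant pole has a non-negative realisation [Soi76, ADFB96]. Noncommutative polynomials and rational expressions that are strictly positive on suitable bounded domains are weighted sums of squares [HM04, Pas18]. For stochastic processes, [MW16] characterises completely positive realisations through invariant cones.

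These results concern functions of one word. An alignment model reads two words at different rates. Its score is not block-diagonal by length, and discarding its long paths can destroy positivity. We replace truncation by projection in feature space, using Arveson's quasicentral approximate units [Arv77] and the free difference quotient [Voi00].

## 3 Finite-State Kernels

**Definition 2** *The class $\mathcal W$ of* finite-state kernels *is the smallest class of scores that contains $f\otimes f$ for every rational series $f$, and is closed under sums, products, and $K\mapsto K^*$ when $K_\emptyset<1$. We write $Z\preceq Z'$ if $Z'-Z\in\mathcal W$.*

An expression for $K\in\mathcal W$ translates, as a regular expression does, into a finite directed graph with a rational series $f_e$ on each edge, such that

$$K(x,y)=\sum_c\phi_c(x)\phi_c(y),\qquad \phi_c=f_{e_1}\cdots f_{e_r}.\tag{1}$$

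Here $c=e_1\ldots e_r$ ranges over the paths from START to END. On each edge the two sequences receive independent insertions with the same weights. This is the form obtained in [Wat99], except that the weights may be negative. Taking $\tau(x,c)=\phi_c(x)$ gives $K=\tau\circ\tau^{-1}$.

Two closure properties will be used.

- ◇ A finite-rank kernel with rational sections lies in $\mathcal W$, being a finite sum of terms $f\otimes f$.
- ◇ If a square matrix $A$ has entries in $\mathcal W$, and $A_\emptyset$ has spectral radius below 1, then $(I-A)^{-1}$ has entries in $\mathcal W$. This follows by eliminating states one at a time.

The next proposition shows that a geometric series can absorb a small indefinite error.

**Proposition 1** *Let $c\preceq P$ for a constant $c>0$, let $P_\emptyset<1$, and put $U=(P/2)^*$. Let $F,E$ be $n\times n$ matrices of scores, $Z$ a score, $\alpha,\beta$ real vectors and $\delta>0$, with*

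$$\pm F_{ij}\preceq \frac{U}{4n},\qquad \pm E_{ij}\preceq\delta U,\qquad \pm Z\preceq\delta U,\qquad 30\,\delta\,(1+2\|\alpha\|_1\|\beta\|_1)\le c.\tag{2}$$

*Then $I-F$ is invertible. If $B=P+Z+\alpha(I-F)^{-1}E\beta$ has $B_\emptyset<1$, then $B^+\in\mathcal W$.*

**Proof** Put $U'=(2P/3)^*$ and $U''=(5P/6)^*$. The scores $F^\pm_{ij}=\frac12\big(U/(4n)\pm F_{ij}\big)$ and $E^\pm_{ij}=\frac12(\delta U\pm E_{ij})$ lie in $\mathcal W$. Since $U_\emptyset<2$, the constant term of $F^++F^-$ has row sums below $1/2$. So $I-F$ is invertible, and

$$\begin{pmatrix}X^+\\X^-\end{pmatrix}=\left(I-\begin{pmatrix}F^+&F^-\\F^-&F^+\end{pmatrix}\right)^{-1}\begin{pmatrix}E^+\\E^-\end{pmatrix}$$

has entries in $\mathcal W$. (On these matrices the superscripts $\pm$ are only labels.) We have $X^+-X^-=(I-F)^{-1}E$, while every entry of $X^++X^-$ equals $\delta(U/4)^*U=\frac43\delta U'$.

Now $U'-U=PUU'/6\in\mathcal W$ and $cU'\preceq PU'$. It follows from (2) that

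$$B-P+\tfrac1{30}PU'\in\mathcal W.$$

Using the identity $U''U'=5U''-4U'$, we obtain

$$Y:=U''\left(B-\tfrac56P\right)=U''\left(B-P+\tfrac1{30}PU'\right)+\tfrac2{15}PU'\in\mathcal W.$$

Finally $1-Y=U''(1-B)$. Hence $Y_\emptyset<1$ and $B^*=Y^*U''$, so that $B^+=Y^+U''+(5P/6)^+\in\mathcal W$. ∎

## 4 Families of Pair Hidden Markov Models

It is convenient to let a state emit a whole gap at once. An *emission matrix* $D$ is an $n\times n$ matrix whose entries are symmetric finite-rank scores, with rational sections and zero constant term. The *parameters* $p=(\gamma,\alpha,\beta,T)$ are:

- ◇ a weight $\gamma$ for passing directly from START to END
- ◇ a row vector $\alpha$ of weights for leaving START
- ◇ a column vector $\beta$ of weights for entering END
- ◇ an $n\times n$ matrix $T$ of transition weights

All are real. The scores between states, and the score of the whole model, are

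$$G=(I-DT)^{-1}D,\qquad K_p=\gamma+\alpha G\beta.\tag{3}$$

In a probabilistic model $D$ is diagonal, $D_{ii}$ is the emission distribution of state $i$, and the parameters are transition probabilities. The entries of $D$ are not assumed to be kernels.

**Definition 3** *An emission matrix $D$ is* regular *if the following hold, where $D^\circ=D(\cdot,\emptyset)$ and all algebras contain 1.*

1. *The algebra generated by the sections of the entries of $D$ contains the letters and is closed under quotients.*
2. *The entries of $D^\circ$ lie in the algebra generated by those sections $D_{ij}(\cdot,b)$ for which $b$ is a letter, and row $i$ and column $j$ of $D^\circ$ vanish.*

The second condition says, roughly, that whatever is emitted to one sequence alone can be assembled from pieces that are also emitted opposite a letter.

For an example, let $M$ be a nonsingular symmetric distribution on pairs of letters. Let $\pi$ be a distribution on letters, and let $u=(1-\rho)\pi(1-\rho\pi)^{-1}$, with $0\le\rho<1$, describe a gap of geometric length. Take

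$$D=\operatorname{diag}\left(M,\ \tfrac12(u\otimes1+1\otimes u),\ u\otimes u\right).\tag{4}$$

The three states emit a match, a gap in one sequence, and gaps in both. The sections of the first and third entries at single letters span the letters and $u$, and the quotients of $u$ lie in the span of $1$ and $u$. So $D$ is regular, and it remains so with several match states and several gap laws. This family contains models with independent geometric insertions. It also contains the affine-gap model of [DEKM98], whose insertions are dependent.

A second example is the $1\times1$ matrix $D=(1+\kappa(u\otimes1+1\otimes u))M$ with $\kappa>0$, in which each match may be preceded by a gap in one sequence. Here $D^\circ=0$. The sections span the letters $b$ and the series $ub$, which generate $u=(1-\rho)\pi+\rho u\pi$. This matrix is also regular.

Regularity restricts the family, but excludes no individual score.

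**Proposition 2** *Every symmetric rational score equals $K_p$ for some regular $D$ and some $p$.*

**Proof** Average a representation of the score $K$ with its transpose, by taking a direct sum. This gives $K=\lambda z$, where

$$z=\mu+(N\otimes1)z+\sigma(1\otimes N)\sigma z,$$

and the matrix $\sigma$ that swaps the two summands fixes $\lambda$ and $\mu$. Put $r=(N\otimes1)z$, $r'=(1\otimes N)\sigma z$ and $s=r+r'$. Then

$$z=\mu+\sigma s+(I-\sigma)r,\qquad \sigma z=\mu+\sigma s+(I-\sigma)r'.$$

Let $u=(I-N(I-\sigma))^{-1}N$ and $D'=u\otimes1+1\otimes u$, taken entrywise. Solving for $r$ and $r'$ gives $s=D'(\mu+\sigma s)$. Hence

$$K=\lambda\mu+\lambda(I-D'\sigma)^{-1}D'\mu.$$

Choose finitely many series $f$ with $f(\emptyset)=0$, including the letters, whose span with 1 is the span of 1, the letters, and the quotients of the entries of $u$. Fix a letter $b$. For each $f$, append to $D'$ a diagonal entry $f\otimes b+b\otimes f$, and give the new state zero weights. Its section at $b$ is $f+f(b)b$. These sections span all the chosen series, so the enlarged matrix is regular. ∎

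## 5 PHMMs that are Kernels

Stating the main result requires a way of measuring one score against another.

Let $H(K)$ be the reproducing kernel Hilbert space of a kernel $K$. Its norm $\|f\|_K$ is taken to be infinite for series outside the space. For a score $Z$, let $\|Z\|_K$ be the norm of the bounded operator $\Gamma$ with $Z(x,y)=\langle K(\cdot,x),\Gamma K(\cdot,y)\rangle$, or infinity if there is none. The following facts are standard [Aro50].

- ◇ $\|f\|_K\le c$ if and only if $f\otimes f\le c^2K$. For symmetric $Z$, $\|Z\|_K\le c$ if and only if $\pm Z\le cK$. If $\|Z\|_K<\infty$, the sections of $Z$ lie in $H(K)$.
- ◇ $K\le c^2K'$ if and only if $\|f\|_{K'}\le c\|f\|_K$ for all $f$. In that case $\|Z\|_{K'}\le c^2\|Z\|_K$.
- ◇ If $K=\sum_i f_i\otimes f_i$, each $f\in H(K)$ is a norm-convergent sum $\sum_i c_if_i$ with $\sum_i c_i^2=\|f\|_K^2$, and no expansion has a smaller sum of squares.
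- ◇ $H(K)\otimes H(K')$ is the space of the kernel $(K\boxtimes K')((x,y),(x',y'))=K(x,x')K'(y,y')$.

The product $KK'$ has the feature mapping $x\mapsto\sum_{x=x_1x_2}\phi(x_1)\otimes\phi'(x_2)$. Products therefore respect the order on kernels, and

$$\|ZZ'\|_{KK'}\le\|Z\|_K\|Z'\|_{K'},\qquad \Big\|\sum_l g_lh_l\Big\|_{KK'}\le\Big\|\sum_l g_l\otimes h_l\Big\|_{K\boxtimes K'}.\tag{5}$$

**Definition 4** *A parameter $p$ is* dominant *if $\gamma>0$, $K_p$ is a kernel, and $\|G_{ij}\|_{K_p}<\infty$ for all $i,j$.*

Suppose that a model may return from END to START with weight $t$, where $t\gamma<1$. Its score becomes $K_p(tK_p)^*$. Eliminating the return shows that this is the score of the parameter

$$\Phi_t(p)=\left(\frac{\gamma}{1-t\gamma},\ \frac{\alpha}{1-t\gamma},\ \frac{\beta}{1-t\gamma},\ T+\frac{t\,\beta\alpha}{1-t\gamma}\right).$$

On the region $\gamma>0$ we may use the coordinates

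$$(1/\gamma,\ \alpha/\gamma,\ \beta/\gamma,\ T-\beta\alpha/\gamma).\tag{6}$$

The map $\Phi_t$ subtracts $t$ from the first of these and fixes the others.

**Proposition 3** *Let $D$ be regular, and let $\mathcal K$ be the closed set of parameters $p$ for which $K_p$ is a kernel. The following are equivalent:*

1. *$p$ is an interior point of $\mathcal K$.*
2. *$p=\Phi_t(q)$ for some dominant $q$ and some $t$ with $0<t<1/\gamma(q)$.*
3. *$K_{p'}\in\mathcal W$ for every $p'$ in a neighbourhood of $p$.*

*Moreover, the boundary of $\mathcal K$ has Lebesgue measure zero. Thus for almost every $p$, the score $K_p$ is a kernel if and only if it is a finite-state kernel.*

**Proof**

The proof has six stages. The first five show that 2 implies 3, by producing the certificate required in Proposition 1. The difficulty is to replace inequalities involving an infinite-rank kernel by inequalities involving powers of one finite-rank kernel. This is done in stage 4. Stage 6 gives the other implications and the statement about measure.

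For stages 1 to 5, let $q=(\gamma,\alpha,\beta,T)$ be dominant and put $B=K_q$. Multiplying $\gamma$ and $\alpha$ by $t$, we may assume that $t=1$ and $\gamma<1$. It suffices to prove that $K_{q'}^+\in\mathcal W$ for all $q'$ near $q$. Note that $1\in H(B)$, because $\gamma=B-\alpha G\beta$ has finite norm with respect to $B$.

*Stage 1: an algebra of features.*

For $0<\theta\le1$ put $S_\theta=(\theta B)^*$. Comparing coefficients of powers of $B$ shows that

$$S_{\theta/2}\sum_jc_j\theta^jB^j\le2\sum_jc_j\theta^jB^j\tag{7}$$

for any non-decreasing positive sequence $c_j$ of polynomial growth. In particular $S_{\theta/2}^2\le S_{\theta/2}S_\theta\le2S_\theta$.

Call a score or series *tame* if its norm with respect to every $S_\theta$ is finite. By (5) and (7), the tame scores form an algebra, as do the tame series. The entries of $G$ are tame.

Let $\mathcal A$ be the algebra generated by the sections of the entries of $G$. Its members are tame. It contains the sections of $B$, so $\mathcal A\cap H(B)$ is dense in $H(B)$.

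Write $G_y=G(\cdot,y)$, $D_y=D(\cdot,y)$ and $G^\circ=G(\cdot,\emptyset)$. Put $v=(I-D^\circ T)^{-1}$. Then $G^\circ=vD^\circ$, $v=I+G^\circ T$, and $I+TG^\circ=(I-TD^\circ)^{-1}$. For $y\ne\emptyset$, the equation $G=D+DTG$ reads

$$(I-D^\circ T)\,G_y=D_y\,(I+TG^\circ)+\sum_{y=y_1y_2,\ y_1,y_2\ne\emptyset}D_{y_1}TG_{y_2}.\tag{8}$$

If $b$ is a letter, and row $i$ and column $j$ of $D^\circ$ vanish, this gives $(G_b)_{ij}=(D_b)_{ij}$. By regularity, $D^\circ$ therefore has entries in $\mathcal A$. Induction on the length of $y$ in (8), used in both directions, now shows that $\mathcal A$ is also generated by the sections of $D$ and the entries of $v$.

Thus $\mathcal A$ is finitely generated, consists of rational series, and contains the letters. It is also closed under quotients. By the product rule this need only be checked for generators and quotients by one letter. For sections of $D$ it is part of regularity, and for $v$ it follows from $v=I+D^\circ Tv=I+vD^\circ T$.

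Let $\mathcal A_k$ be the span of the products of at most $k$ members of a fixed finite generating set. It contains 1.

*Stage 2: cutting a word at a letter.*

For a letter $a$, define $\partial_af(x,y)=f(xay)$. For a kernel $K$, define $K^a((x,y),(x',y'))=K(xay,x'ay')$. We claim that for every $\theta$ there is a constant $C_\theta$ with

$$B^a\le C_\theta^2\;S_\theta\boxtimes S_\theta.\tag{9}$$

Introduce a marked copy $\bar a$ of each letter, and consider scores on words with at most one mark. These form an algebra, in which an ordinary score is regarded as vanishing on marked words. For an ordinary score $Z$, let $\widetilde Z$ be the score that erases the marks and then applies $Z$. The map $Z\mapsto\widetilde Z$ is an algebra homomorphism.

Put $\widehat S_\theta=S_\theta+S_\theta\big(\sum_a\bar a\otimes\bar a\big)S_\theta$. On these words $\widehat S_{\theta/2}^{\,2}\le4\widehat S_\theta$. So the scores with finite norm for every $\widehat S_\theta$ form an algebra $\mathcal T$. It contains the tame scores, and also $\bar a\otimes1$ and $1\otimes\bar a$.

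Call a tame score $Z$ *cuttable* if $\widetilde Z\in\mathcal T$. The cuttable scores form an algebra containing $a\otimes1$ and $1\otimes a$.

Suppose that a matrix $L$ has cuttable entries and $L^{-1}$ has tame entries. The matrix $\Delta=\widetilde L-L$ vanishes unless one of its two arguments is marked. Any product with three factors $\Delta$ is therefore zero, and

$$\widetilde{L^{-1}}=L^{-1}-L^{-1}\Delta L^{-1}+L^{-1}\Delta L^{-1}\Delta L^{-1}.$$

So $L^{-1}$ has cuttable entries.

Apply this first to a minimal representation of $f\in\mathcal A$. The entries of its inverse matrix lie in $\mathcal A$, and so are tame. Hence $f\otimes1$ and $1\otimes f$ are cuttable, and so are the entries of $D$. Apply it next to $L=I-DT$, whose inverse $I+GT$ is tame. It follows that $B$ is cuttable. Restricting the inequality $\widetilde B\le C_\theta^2\widehat S_\theta$ to the words $x\bar ay$ gives (9).

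*Stage 3: a finite-rank approximation with an exact remainder.*

Let $|\cdot|$ be a Hilbert seminorm on $\mathcal A$, with $|1|>0$, for which left multiplication by each letter is bounded. We claim that for every $\eta>0$ there is a linear map $e:\mathcal A\to\mathcal A$ such that

$$e1=1,\qquad |ef|\le|f|,\qquad |R_af|\le\eta|f|,\quad\text{where } R_af=a\,e(f)-e(af).\tag{10}$$

Moreover $e$, and hence each $R_a$, is a finite sum of maps $f\mapsto\ell(f)w$, with $w\in\mathcal A$ and $\ell$ a bounded functional.

The argument is that of [Arv77]. In the Hilbert space obtained from the seminorm, project orthogonally onto the image of $\mathcal A_k$. The commutators of these projections with multiplication by a letter have finite rank, are uniformly bounded, and tend strongly to zero. They therefore tend weakly to zero in the Banach space of compact operators. By Mazur's theorem, some convex combination of the projections has commutators of norm at most $\eta$ with all the letters. Lift each projection to $\mathcal A_k$ by a linear section that sends the class of 1 to 1. The same convex combination of the lifts is the required map.

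For $f\in\mathcal A$, write $\partial_af=\sum_lg_{al}\otimes h_{al}$. The sum is finite, and its factors may be taken in the span of the quotients of $f$. Evaluation at a pair of words verifies the usual identity for difference quotients,

$$\sum_{a,l}\big(g_{al}\,a\otimes h_{al}-g_{al}\otimes a\,h_{al}\big)=f\otimes1-1\otimes f.$$

Applying $g\otimes h\mapsto g\,e(h)$ gives

$$f=ef+\sum_{a,l}g_{al}\,R_ah_{al}.\tag{11}$$

As a first application, take $|\cdot|=\|\cdot\|_{S_\theta}$. For $f\in\mathcal A\cap H(B)$, equations (5) and (9)–(11) give

$$\|f-ef\|_{S_\theta^2}\le|\Sigma|\,C_\theta\,\eta\,\|f\|_B.$$

So the inclusion of $H(B)$ in $H(S_\theta^2)$ is a norm limit of finite-rank maps. Since $S_{\theta/2}^2\le2S_\theta$,

$$\text{the inclusion } H(B)\to H(S_\theta)\text{ is compact for every }\theta.\tag{12}$$

*Stage 4: domination by a finite-rank kernel.*

In this stage fix $\theta=1/16$, and from now on write $S=S_{1/16}$. Let $B^{[k]}$ be the reproducing kernel of the subspace $\mathcal A_k\cap H(B)$ of $H(B)$. Let $S^{[k]}$ be that of the subspace $\mathcal A_k$ of $H(S)$. For $\varepsilon>0$, put

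$$P_k=B^{[k]}+\varepsilon S^{[k]}.$$

We claim that for every $\varepsilon>0$ and all sufficiently large $k$, each symmetric $Z$ in the algebraic tensor product $\mathcal A\otimes\mathcal A$ satisfies

$$\pm Z\le25\,\|Z\|_S\,U_r\quad\text{for all large } r,\qquad\text{where } U_r=\sum_{j\le r}(P_k/2)^j.\tag{13}$$

It is essential that $k$ does not depend on $Z$, and that the constant does not depend on $\varepsilon$.

We first choose a seminorm. Put

$$S^{(m)}=\sum_j\min\{(1+j)^2,m\}\,\theta^jB^j,\qquad |f|=\lim_{m\to\infty}\|f\|_{S^{(m)}}.$$

We have $S\le S^{(m)}\le mS$, and the norms decrease with $m$. Their limit is a Hilbert seminorm with $|f|\le\|f\|_S$. Multiplication by letters is bounded, by (7). Also $|1|>0$, because $S^{(m)}_\emptyset$ is bounded in $m$. So stage 3 applies.

Next we bound the effect of cutting. Let $b_1,b_2,\ldots$ be an orthonormal basis of $H(B)$ chosen in $\mathcal A$. Then $B^d=\sum_Jb_J\otimes b_J$, where $b_J$ ranges over the ordered products of $d$ basis elements. Now $\partial_ab_J$ is a sum of $d$ terms, according to which factor contains the cut. Give the term with $i$ factors before that one and $j$ after it the weight

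$$\omega_{ij}=(1+\min\{i,j\})^2,\qquad\text{so that}\qquad\sum_{i+j=d-1}\omega_{ij}^{-1}\le4.$$

The weighted Cauchy–Schwarz inequality and (9) give

$$(B^d)^a\le4C_{\theta/2}^2\sum_{i+j=d-1}\omega_{ij}\,(B^iS_{\theta/2})\boxtimes(S_{\theta/2}B^j).$$

Multiply by $\theta^d$ and sum. As $\omega_{ij}$ is non-decreasing in each index, (7) applies to each factor. Hence, for some constant $C$,

$$S^a\le C^2\sum_{i,j}\omega_{ij}\,\theta^{i+j}\,B^i\boxtimes B^j.\tag{14}$$

Let $f\in\mathcal A$, and write $\partial_af=\sum_lg_l\otimes h_l$ with the $g_l$ orthonormal in $H(S)$. We deduce that

$$\sum_l|h_l|^2\le C^2\|f\|_S^2.\tag{15}$$

To see this, approximate the $g_l$ in $H(S)$ by an orthonormal family of finite combinations $g'_l=\sum_x\xi_l(x)S(\cdot,x)$. Put

$$h'_l=\sum_x\xi_l(x)\,\partial_af(x,\cdot)=\sum_{l'}\langle g'_l,g_{l'}\rangle h_{l'}.$$

Let $A_i$ be the positive semidefinite matrix with entries $\sum_{x,x'}\xi_l(x)B^i(x,x')\xi_{l'}(x')$. Orthonormality says that $\sum_i\theta^iA_i=I$. Since the $\xi_l$ have finite support, $\sum_i(1+i)^2\theta^iA_i\le mI$ for some finite $m$. Consequently

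$$\sum_i\omega_{ij}\theta^iA_i\le\min\{(1+j)^2,m\}\,I.$$

Now apply the functionals $\xi_l$ to the first variable in $\partial_af\otimes\partial_af\le\|f\|_S^2S^a$ and in (14). The result is $\sum_l\|h'_l\|_{S^{(m)}}^2\le C^2\|f\|_S^2$, and so $\sum_l|h'_l|^2\le C^2\|f\|_S^2$. This last bound does not involve $m$. Letting $g'_l\to g_l$ proves (15).

We now compare the seminorm with the increasing finite-rank kernels $V_k=\sum_{j\le k}(P_k/4)^j$. For every $w\in\mathcal A$,

$$\lim_{k\to\infty}\|w\|_{V_k}\le|w|.\tag{16}$$

Indeed, $S^{(m)}$ is a sum of the terms $b_J\otimes b_J$ with coefficients at most $4^{-|J|}$. Take the expansion of $w$ of least norm in these weighted features, and let $g$ be a finite partial sum. Both $g$ and $w-g$ lie in $\mathcal A$. For large $k$,

$$\|g\|_{V_k}\le\|w\|_{S^{(m)}},\qquad \|w-g\|_{V_k}\le2\varepsilon^{-1/2}\|w-g\|_S,$$

the second because $V_k\ge\varepsilon S^{[k]}/4$. The expansion converges in $H(S)$, as $S^{(m)}\le mS$, so the second bound can be made arbitrarily small. Letting $m\to\infty$ gives (16).

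Choose $e$ as in (10), with $2\sqrt2\,|\Sigma|\,C\eta\le\frac12$. The images of $\{f:|f|\le1\}$ under $e$ and the $R_a$ are bounded subsets of one finite-dimensional space. On such sets the quadratic forms $\|\cdot\|_{V_k}^2$ converge uniformly. So for all large $k$ and all $f\in\mathcal A$,

$$\|ef\|_{V_k}\le2|f|,\qquad\|R_af\|_{V_k}\le2\eta|f|.\tag{17}$$

Fix such a $k$. Given $Z\ne0$, let $\mathcal Q\subset\mathcal A$ be the span of all quotients of its sections. This space is finite-dimensional and closed under quotients. Put

$$\Lambda_r=\sup\{\|f\|_{U_r}: f\in\mathcal Q,\ \|f\|_S\le1\}.$$

These numbers decrease with $r$. They are eventually finite, because $H(P_k)$ contains generators of $\mathcal A$.

Comparing coefficients gives $V_k\le U_{r+k}$ and $U_rV_k\le2U_{r+k}$. Apply (11) to $f\in\mathcal Q$, with the $g_{al}$ in $\mathcal Q$ and orthonormal in $H(S)$ for each $a$. By (5), (15) and (17),

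$$\Big\|\sum_lg_{al}\,R_ah_{al}\Big\|_{U_rV_k}\le\Lambda_r\Big(\sum_l\|R_ah_{al}\|_{V_k}^2\Big)^{1/2}\le2\eta C\Lambda_r\|f\|_S.$$

It follows that

$$\Lambda_{r+k}\le2+2\sqrt2\,|\Sigma|\,C\eta\,\Lambda_r\le2+\tfrac12\Lambda_r.$$

Hence $\Lambda_r\le5$ for large $r$. If $Q$ is the reproducing kernel of $\mathcal Q$ as a subspace of $H(S)$, this says that $Q\le25U_r$. Since $\pm Z\le\|Z\|_SQ$, the claim (13) follows.

*Stage 5: the certificate.*

Let $\Gamma_{ij}$ be the operator on $H(B)$ that represents $G_{ij}$. Let $\Pi_k$ be the orthogonal projection onto $\mathcal A_k\cap H(B)$, and let $\widehat G_{ij}$ be the score represented by $\Pi_k\Gamma_{ij}\Pi_k$. Put $P=P_k$ and $L=I-DT$, and define

$$F=I-(I+\widehat GT)L,\qquad E=(I+\widehat GT)(D-L\widehat G),\qquad Z=\gamma+\alpha\widehat G\beta-P.\tag{18}$$

All entries here are symmetric members of $\mathcal A\otimes\mathcal A$. Put $X=G-\widehat G$. Since $LG=D$, we have $(I-F)X=E$. So whenever $I-F$ is invertible,

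$$\gamma+\alpha G\beta=P+Z+\alpha(I-F)^{-1}E\beta.\tag{19}$$

This identity holds for any parameters and any choice of $\widehat G$ and $P$.

Let $\iota$ be the compact inclusion in (12). As $\Pi_k$ tends strongly to the identity, for every $\theta$ we have

$$\|X_{ij}\|_{S_\theta}=\|\iota(\Gamma_{ij}-\Pi_k\Gamma_{ij}\Pi_k)\iota^*\|\longrightarrow0.$$

Now $F=XTL$ and $E=(I+\widehat GT)LX$. The entries of $L$ are tame, and those of $\widehat G$ are tame uniformly in $k$. So $\|F_{ij}\|_S$ and $\|E_{ij}\|_S$ tend to zero.

Because $\Pi_k$ fixes 1, compressing $B=\gamma+\alpha G\beta$ gives $B^{[k]}=\gamma+\alpha\widehat G\beta$. Hence $Z=-\varepsilon S^{[k]}$ and $\|Z\|_S\le\varepsilon$. Also $c\le P$, where $c=\|1\|_B^{-2}$, and $P_\emptyset\le\gamma+\varepsilon S_\emptyset$.

The constants are now chosen in order. First take $\delta>0$ so that the last inequality in (2) is strict. Then take $\varepsilon>0$ with $25\varepsilon<\delta$ and $\gamma+\varepsilon S_\emptyset<1$. Finally take $k$ so large that (13) holds and

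$$25\|F_{ij}\|_S<\frac1{4n},\qquad25\|E_{ij}\|_S<\delta,\qquad 25\|Z\|_S<\delta.\tag{20}$$

Keep $S$, $\widehat G$ and $P$ fixed, and replace $q$ by a nearby $q'$ in (18). The scores in (18) depend polynomially on the parameters, with coefficients in $\mathcal A\otimes\mathcal A$. So all the strict inequalities persist.

By (13) and (20), for large $r$,

$$\pm F_{ij}\le\frac{U_r}{4n},\qquad\pm E_{ij}\le\delta U_r,\qquad\pm Z\le\delta U_r,\qquad c\le P.\tag{21}$$

These are inequalities between finite-rank scores with rational sections, so they also hold with $\preceq$. Moreover $U_r\preceq(P/2)^*$. Proposition 1 and (19) give $K_{q'}^+\in\mathcal W$. Thus 2 implies 3.

*Stage 6: almost every kernel is an interior point.*

Clearly 3 implies 1.

Suppose that $p\in\mathcal K$ has $\gamma>0$, and that the four parameters $(\gamma,\alpha\pm\xi,\beta\pm\zeta,T)$ all lie in $\mathcal K$ for a set of pairs $(\xi,\zeta)$ of positive measure. For each such pair the four kernels have average $K_p$, so each is at most $4K_p$. Their alternating sum is $4\xi G\zeta$, which therefore has finite norm with respect to $K_p$. The matrices $\zeta\xi$ span all matrices, since a non-zero bilinear form vanishes only on a null set. So $p$ is dominant.

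This applies to every interior point of $\mathcal K$, where $\gamma$ must be positive. If $p$ is interior, so is $q=\Phi_{-t}(p)$ for small $t>0$. Thus 1 implies 2.

It also applies whenever $\gamma>0$ and $(\alpha,\beta)$ is a density point of the slice of $\mathcal K$ at fixed $\gamma$ and $T$. The dominant parameters form a Borel set. By Lebesgue's density theorem and Fubini's theorem, almost every point of $\mathcal K$ is dominant.

Finally, consider a line parallel to the first axis in the coordinates (6). If two of its points are dominant, the one with the smaller first coordinate satisfies 2, and so is interior. Each such line therefore contains at most one dominant boundary point. By Fubini's theorem these points form a null set, and hence so does the boundary of $\mathcal K$. ∎

## 6 Consequences for Alignment Models

### 6.1 Transition Probabilities

Probabilistic models form a set of lower dimension among all parameters, but the conclusion holds within that set too. Let $D$ be diagonal, and consider positive parameters for which $T$ has spectral radius below 1. Put $h=(I-T)^{-1}\beta$ and $z=\gamma+\alpha h$. Then

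$$\gamma/z,\qquad\alpha_ih_i/z,\qquad\beta_i/h_i,\qquad T_{ij}h_j/h_i$$

are transition probabilities, and their score is $K_p/z$. This identifies an open set of parameters diffeomorphically with the product of the positive stochastic parameters and the positive pairs $(h,z)$. Membership of $\mathcal K$ depends only on the first factor. So *for almost every choice of transition probabilities, a PHMM with regular emissions is a kernel if and only if it lies in $\mathcal W$.*

The statement is not vacuous. In (4) let $M$ be positive definite. Take $T=0$, every $\beta_i=1$, and positive $\gamma,\alpha$ with $\alpha_2^2<4\gamma\alpha_3$. This parameter is dominant. For small $t>0$, its image under $\Phi_t$ is an interior point of $\mathcal K$ to which the normalisation applies.

### 6.2 Deciding Whether a Model is a Kernel

Suppose that a regular $D$ and a parameter $p$ are specified by rational numbers. Run two searches in parallel.

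The first looks for a finite set of words on which $K_p$ is not positive semidefinite.

The second runs through rational $t>0$ and integers $k,r$. It forms $\Phi_{-t}(p)$, rescales it as in the proof, and builds $\mathcal A_k$ from the sections of $D$ and the entries of $v$. It then asks for $c,\delta>0$ and symmetric $P,\widehat G_{ij}\in\mathcal A_k\otimes\mathcal A_k$ that satisfy (21), the last inequality of (2), $P_\emptyset<1$ and $\gamma<1$. Linear relations between rational series are computable [BR11], so this is a finite system of polynomial inequalities, and is decidable [Tar51]. Proposition 1 turns any solution into an expression for $K_p$ in $\mathcal W$.

The first search succeeds outside $\mathcal K$, and the second succeeds in its interior. The procedure therefore halts except possibly on the null boundary. No bound is claimed on its running time, or on the size of the graph it produces.

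### 6.3 Signs and Discrete Masses

Negative weights cannot be excluded. On five letters there is a positive definite distribution $M$ that is not a mixture of symmetric independent distributions [BS03]. With $D=M$, every positive parameter gives a kernel. Its restriction to single letters is a positive multiple of $M$, so it has no non-negative feature mapping.

At an interior point, after the rescaling used in the proof, the kernel satisfies $B^+\ge cS$. Its Hilbert space therefore contains $\mathcal A$, and in particular the indicator of every word. So almost every kernel in a regular family has *discrete masses*, the property from which [AWM23] derives universality.

## 7 Conclusion

In every regular family of pair HMMs, and outside a closed null set, the kernels are exactly the models that can be rewritten with finitely many states and independent, signed insertions. The equivalence is exact, for sequences of all lengths at once.

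The result makes no assertion at boundary points. A subfamily with prescribed zero transitions is itself a null set, so its members are covered individually by the criterion of Proposition 3, but not by the statement about measure. We have not determined whether almost every PHMM that has a non-negative feature mapping also has a non-negative finite-state one.
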